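# Constructing an elicitable risk measure that, with the mean, determines the distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ince, Moresco, Peri and Pesenti construct elicitable risk measures from multiplicative scores and combine finitely many of them to elicit further functionals. We show that, when scores need not be convex in the forecast, this construction reaches every law-invariant functional of a square-integrable loss. We give a continuously differentiable multiplicative score such that the mean and any one minimiser of the expected score determine the distribution. The smallest and largest minimisers are monotone risk measures lying between two expectiles with arbitrarily close levels. They do not always coincide and are not translation invariant. The derivative of the score in the forecast can have any concave modulus of continuity $\omega$ with $\omega(\delta)/\delta\to\infty$ as $\delta\to0$. This is sharp: no finite family of multiplicative scores with Lipschitz derivatives determines the distribution. For losses in $[0,1]$, knowing the two numbers to within $\delta$ determines the distribution to Wasserstein distance $O(1/\log(\omega(\delta)/\delta))$. No multiplicative score of the same smoothness, paired with the mean, achieves a better order.

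## 1. Introduction

A functional is elicitable if it minimises an expected score, so that forecasts of it can be compared on realised losses (Gneiting 2011). Few of the familiar risk measures have this property. Among the law-invariant coherent ones, only expectiles do (Bellini and Bignozzi 2015, Ziegel 2016, Delbaen et al. 2016). The usual remedy is to elicit several numbers from which the target can be computed. The variance is obtained from two moments, and Expected Shortfall is elicitable together with a quantile (Fissler and Ziegel 2016).

Ince et al. (2025) propose a recipe for new elicitable risk measures. Their scores are products of a convex function of the absolute error and a bounded, accuracy rewarding weight. They prove that minimisers exist for lower semicontinuous scores, and take the endpoints of the set of minimisers as risk measures. They give sufficient conditions for monotonicity and other properties, and reach further functionals by adding scores and transforming the resulting vector. We ask how far this recipe extends.

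The closest earlier work concerns elicitation complexity, the number of reports needed to compute a target. Lambert et al. (2008) study it for continuous, separately elicitable reports. Frongillo and Kash (2021) prove lower bounds for identifiable reports. They also observe that, without restrictions, one real number can encode a whole distribution by relabelling reports. Such a relabelling provides neither a continuous score nor a report that measures risk. Jia (2026) proves that the $n$-th central moment needs $n$ reports if minimisers are unique and one of three conditions holds: the report is identifiable, both the score and the report map are $C^1$, or the score is definable in an o-minimal structure. These results do not say what is possible when smoothness and accuracy rewarding are imposed on the score alone.

We answer this question for multiplicative scores. Theorem 1 constructs a small $C^1$ perturbation of the expectile score with monotone minimisers, any one of which determines, together with the mean, the law of a square-integrable loss. For losses in $[0,1]$, Expected Shortfall at every level and every central moment are continuous functions of the same two numbers. The derivative of the score can have any concave modulus of continuity weaker than Lipschitz.

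Two lower bounds complement the construction. Theorem 2 shows that no finite family of multiplicative scores with Lipschitz derivatives determines the law. It also covers scores that are convex in the forecast, translation invariant, or homogeneous. Theorem 3 shows that the stability estimate in Theorem 1 has the optimal order. That order is at best logarithmic, so the construction describes the reach of the framework rather than a practical backtest.

The perturbation superposes oscillations on rapidly decreasing scales, in the manner of Weierstrass. At each scale the minimiser selects the best direction from a finite list, as under the spherical scoring rule (see Gneiting and Raftery 2007). The contrast between Theorems 1 and 2 resembles that between the superposition theorem of Kolmogorov (1957) and its smoothness obstructions (Vitushkin and Henkin 1967), although we use neither result.

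Section 2 fixes the setting. Section 3 contains the construction and Section 4 the lower bounds. Section 5 treats transformed losses, higher-order elicitability and typical scores, and Section 6 concludes.

## 2. Elicitable functionals

### 2.1. Preliminaries

Random variables are defined on an atomless probability space, and $L^2$ denotes the square-integrable ones. The Wasserstein distance is $W_1(X,Y)=\int|F_X-F_Y|$. For functions on $\mathbb R$, the norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure, and $\operatorname{dist}$ is the distance in $L^2(\mathbb R)$.

For integrable $Y$, put $D_Y(y):=\mathbb P(Y>y)-1_{y<0}$. This function is integrable, is bounded by one in absolute value, and has total variation at most two. By Fubini's theorem, for bounded measurable $u$,

$$
\mathbb E\int_0^Y u=\langle D_Y,u\rangle,\qquad \int D_Y=\mathbb E[Y],\qquad \|D_Y\|_1=\mathbb E|Y|,\qquad \|D_Y-D_{Y'}\|_1=W_1(Y,Y'). \tag{1}
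$$

The expectile $e_\tau[X]$ of Newey and Powell (1987) minimises the expectation of $S_\tau(z,x):=|\tau-1_{x<z}|(x-z)^2$. It is the unique solution $z$ of $\mathbb E[I_\tau(X-z)]=0$, where

$$I_\tau(y):=\tfrac12y+(\tau-\tfrac12)|y|,\qquad \partial_zS_\tau(z,x)=-2I_\tau(x-z).$$

A *modulus* is a continuous, concave, non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at zero. We write $K(t):=\omega(t)/t$, which is non-increasing.

We use two classical results.

**(E)** There is an absolute constant $C$ such that, for every probability measure $Q$ on $\mathbb R$ and every $r\in(0,1)$, the monotone functions $\mathbb R\to[0,1]$ can be covered by $e^{C/r}$ balls of radius $r$ in $L^2(Q)$ (van der Vaart and Wellner 1996, Theorem 2.7.5).

**(A)** A concave function $\mathbb R^n\to\mathbb R$ has a second-order Taylor expansion at almost every point (Alexandrov's theorem; Evans and Gariepy 1992, Section 6.4).

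### 2.2. Multiplicative scores

**Definition 1 (Multiplicative score).** A multiplicative score is a function

$$S(z,x)=\phi(|x-z|)\,\mu(z,x),$$

lower semicontinuous in $z$, where

i) $\phi:[0,\infty)\to[0,\infty)$ is convex and vanishes exactly at zero;

ii) $\mu:\mathbb R^2\to[0,1]$ is measurable and accuracy rewarding. That is, it vanishes exactly on the diagonal, is non-increasing in $z$ for $z<x$, and is non-decreasing in $z$ for $z>x$.

Its functional is $\rho[X]:=\operatorname{argmin}_{z\in\mathbb R}\mathbb E[S(z,X)]$, with endpoints $\rho^-[X]:=\inf\rho[X]$ and $\rho^+[X]:=\sup\rho[X]$.

The definition in Ince et al. (2025) also asks that $\mu$ be jointly convex. This requirement has to be omitted: a bounded convex function on $\mathbb R^2$ is constant, so no accuracy rewarding $\mu$ satisfies it, including those in their examples.

For bounded $X$, the set $\rho[X]$ is non-empty, compact and contained in $[\inf X,\sup X]$ (Ince et al. 2025, Proposition 1). The multiplicative form enters our lower bounds through the next observation.

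**Lemma 1.** *Let $S$ be a multiplicative score. If $x<z_0\le z<z'$ or $z'<z\le z_0<x$, then*

$$S(z',x)-S(z,x)\ge \frac{S(z_0,x)}{|z_0-x|}\,|z'-z|>0 .$$

*Proof.* The ratio $\phi(t)/t$ is non-decreasing. Hence $r(z):=S(z,x)/|z-x|$ does not decrease as $z$ moves away from $x$. The left side equals $|z'-x|r(z')-|z-x|r(z)$, which is at least $|z'-z|r(z_0)$. ∎

**Definition 2 (Smoothness).** A score is of class $C^{1,\omega}$ if it is differentiable in $z$ and, for some $C$,

$$|\partial_zS(z,x)-\partial_zS(z',x)|\le C\omega(|z-z'|)\qquad\text{for all }x,z,z'\in[0,1].$$

**Definition 3 (Determining family).** The functionals $\rho_1,\dots,\rho_k$ *determine the law* on a class of random variables if any $X,Y$ in the class with $\rho_j[X]\cap\rho_j[Y]\neq\emptyset$ for all $j$ have the same law.

The squared error, which elicits the mean, is multiplicative and belongs to every class $C^{1,\omega}$.

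## 3. Constructing a determining risk measure

Throughout this section, fix $\tau\in(\frac12,1)$, a number $0<\varepsilon<\min\{\tau-\frac12,1-\tau\}$, and a modulus with $K(t)\to\infty$ as $t\to0$. Put $\gamma:=2(\tau-\varepsilon)-1>0$.

### 3.1. Perturbed expectile scores

For $s\in C^1(\mathbb R^2)$ with a continuous mixed derivative $\partial_x\partial_zs$, let $\|s\|_*$ be the least $\theta\in[0,\infty]$ such that

$$|s|,\ |\partial_xs|,\ |\partial_zs|,\ |\partial_x\partial_zs|\ \le\ \theta\min\{1,(x-z)^2\}\qquad\text{on }\mathbb R^2 .$$

**Proposition 1.** *Let $\|s\|_*\le\varepsilon/5$ and $S=S_\tau+s$. Then the following hold.*

i) *$S$ is a multiplicative score with $\phi(t)=t+t^2$, and $\rho[X]$ is non-empty and compact for $X\in L^2$.*

ii) *If $X\le Y$ in $L^2$ and $\mathbb P(X<Y)>0$, then $\rho^+[X]<\rho^-[Y]$.*

iii) *If $X\in L^2$ and $z\in\rho[X]$, then $e_{\tau-\varepsilon}[X]\le z\le e_{\tau+\varepsilon}[X]$ and*

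$$z-\mathbb E[X]\ge\gamma\,\mathbb E|X-z|. \tag{2}$$

*Proof.* i) Write $t=|x-z|$ and $\theta=\varepsilon/5$. Set $\mu=0$ on the diagonal and, elsewhere,

$$\mu=|\tau-1_{x<z}|\,\frac{t}{1+t}+\frac{s}{t+t^2}.$$

The second term is at most $\theta t/(1+t)$ in absolute value, so $0<\mu\le1$ off the diagonal. Its partial derivatives are bounded by

$$\theta\min\{1,t^2\}\,\frac{t^2+3t+1}{t^2(1+t)^2}\le\frac{\varepsilon}{(1+t)^2}.$$

The first term increases in $t$ at rate at least $(1-\tau)/(1+t)^2$. Thus $\mu$ is accuracy rewarding. The expected score $\Phi_X(z):=\mathbb E[S(z,X)]$ is $C^1$ and tends to infinity with $|z|$, so its minimisers form a non-empty compact set.

ii) We use the comparison argument of Topkis (1978). The function $x\mapsto\partial_zS(z,x)$ has slope at most $-2(1-\tau)+\theta<0$. Hence $\Phi_X'>\Phi_Y'$ everywhere. For $z\in\rho[X]$ and $z'\in\rho[Y]$ we have $(\Phi_X-\Phi_Y)(z)\le(\Phi_X-\Phi_Y)(z')$, so $z\le z'$. Equality is impossible, because $\Phi_X'$ and $\Phi_Y'$ have no common zero.

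iii) The first-order condition and $|\partial_zs|\le\theta|x-z|$ give $|\mathbb E[I_\tau(X-z)]|\le\varepsilon\,\mathbb E|X-z|$. Equivalently,

$$\mathbb E[I_{\tau-\varepsilon}(X-z)]\le0\le\mathbb E[I_{\tau+\varepsilon}(X-z)].$$

This locates $z$ between the two expectiles, and the left inequality is (2). ∎

### 3.2. An oscillating perturbation

We first choose lists of directions that approximate the functions $D_Y$. For an integer $N_0\ge2$, put $N_m:=N_0^{2^m}$, so that $N_{m+1}=N_m^2$.

**Lemma 2.** *If $N_0$ is large enough, then for every $m\ge1$ there are unit vectors $u_{m,1},\dots,u_{m,N_m}$ of $L^2(\mathbb R)$, smooth and compactly supported, with the following properties.*

i) *The primitives $f_{m,i}(y):=\int_0^yu_{m,i}$ vanish for $|y|\le1/N_m$ and satisfy $|f_{m,i}|,|f_{m,i}'|,|f_{m,i}''|\le N_m$.*

ii) *The quantity $d_m(D):=\min_i\operatorname{dist}(D,\mathbb R_+u_{m,i})$ tends to zero for every $D\in L^2(\mathbb R)$.*

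iii) *If $|Y|\le1$, then $d_m(D_Y)\le6\cdot2^{-m}$.*

*Proof.* Let $r=2^{-m}$. By (E), applied to the uniform law on $[-1,1]$, the set $\{D_Y:|Y|\le1\}$ contains an $r$-net with at most $e^{C/r}$ elements.

For $D$ in the net, convolve $D1_{|y|>2r^2}$ with a standard mollifier supported in $[-r^2,r^2]$. The result $\tilde D$ vanishes on $[-r^2,r^2]$ and outside $[-2,2]$. It satisfies $|\tilde D|\le1$ and $|\tilde D'|\le Cr^{-2}$. The variation bound on $D$ gives $\|\tilde D-D\|_1\le6r^2$, and hence $\|\tilde D-D\|_2\le4r$.

Put $\tilde D/\|\tilde D\|_2$ on the list whenever $\|\tilde D\|_2\ge r$. Every $D_Y$ with $|Y|\le1$ is then within $5r$ of a listed ray or within $6r$ of zero, which gives iii). The bounds in i) hold for all $m$ once $N_0$ is large.

Next, fix a sequence $v_1,v_2,\dots$ in $C_c^\infty(\mathbb R\setminus\{0\})$ that is dense in the unit sphere of $L^2(\mathbb R)$. Add to the $m$-th list those $v_j$ with $j\le m$ that satisfy i). Each $v_j$ is on all sufficiently late lists, which gives ii). For large $N_0$, every list contains $v_1$ and has at most $e^{C2^m}+m\le N_m$ elements. Repeat elements to obtain exactly $N_m$. ∎

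We now choose the scales. The function $\bar K(t):=\min\{K(t),t^{-1/2}\}$ is continuous and non-increasing with range $(0,\infty)$, and $t\bar K(t)$ is non-decreasing. Choose $h_m$ with $\bar K(h_m)=N_m^{10}$, and put $\eta_m:=N_m^8h_m^2$. Then

$$h_m\le N_m^{-20},\qquad h_{m+1}\le N_m^{-10}h_m,\qquad \min\{t,h_m\}\le N_m^{-10}\omega(t). \tag{3}$$

The second inequality gives $N_{m+1}\eta_{m+1}\le N_m^{-10}\eta_m$, so

$$\sum_{l>m}N_l\eta_l\le2N_m^{-10}\eta_m. \tag{4}$$

**Definition 4 (Oscillating score).** Fix a smooth $\beta:\mathbb R\to[0,1]$, supported in $(-\frac14,\frac14)$, with $\beta(0)=1$. Reading the index of $f_{m,i}$ modulo $N_m$, define

$$s_m(z,x):=-\eta_m\sum_{i\in\mathbb Z}\beta\Big(\frac z{h_m}-i\Big)f_{m,i}(x-z),\qquad S:=S_\tau+\sum_{m\ge1}s_m . \tag{5}$$

Thus stage $m$ adds a row of narrow wells to the expected score. By (1), the depth of the $i$-th well is proportional to $\langle D_{X-z},u_{m,i}\rangle$.

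At most one term of $s_m$ is non-zero at any point. Hence, for a constant $b\ge1$ that depends only on $\beta$,

$$|s_m|\le N_m\eta_m,\qquad |s_m|,|\partial_xs_m|,|\partial_zs_m|,|\partial_x\partial_zs_m|\le bN_m^9h_m,\qquad|\partial_z^2s_m|\le bN_m^9. \tag{6}$$

Since $s_m$ vanishes for $|x-z|\le1/N_m$, (3) and (6) give $\|s_m\|_*\le bN_m^{-9}$. We fix $N_0$ so large that Lemma 2 applies and

$$5b\sum_{m\ge1}N_m^{-1}\le\varepsilon,\qquad 2+b\sum_{1\le l<m}N_l^9\le\tfrac12N_m^5\quad\text{for all }m\ge1. \tag{7}$$

The second condition can be met because $N_{m-1}^9=N_m^{4.5}$. By the first, Proposition 1 applies to $S$.

The next lemma shows that, at every stage, a minimiser selects an almost optimal direction.

**Lemma 3 (Selection).** *Let $\rho$ be the functional of (5), $X\in L^2$, $z\in\rho[X]$ and $D=D_{X-z}$. If $i\in\mathbb Z$ satisfies $|z/h_m-i|\le\frac34$, then*

$$\langle D,u_{m,j}\rangle\le\beta(z/h_m-i)\langle D,u_{m,i}\rangle+1/N_m\qquad\text{for all }j, \tag{8}$$

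*and*

$$\operatorname{dist}(D,\mathbb R_+u_{m,i})^2\le d_m(D)^2+2\|D\|_2/N_m. \tag{9}$$

*Proof.* Write $N,h,\eta$ for $N_m,h_m,\eta_m$, and put $a_j:=\langle D,u_{m,j}\rangle=\mathbb E[f_{m,j}(X-z)]$. Fix $j$. Choose consecutive points $z_-\le z\le z_+$ of $h(j+N\mathbb Z)$ and write $z=\lambda z_-+(1-\lambda)z_+$. For a function $F$, put

$$\Delta F:=\lambda F(z_-)+(1-\lambda)F(z_+)-F(z).$$

Since $z$ is a global minimiser, $\Delta\Phi_X\ge0$. Split $\Phi_X=\Phi_<+\Phi_m+\Phi_>$. The first part comes from $S_\tau$ and the stages before $m$, the second from stage $m$, and the third from the later stages.

By (6) and (7), $\Phi_<'$ is Lipschitz with constant $N^5$. Therefore

$$\Delta\Phi_<\le N^5(Nh)^2/8=\eta/(8N).$$

By (4) and (6), $\Delta\Phi_>\le4N^{-10}\eta$.

Finally, $\Phi_m(z_\pm)=-\eta\,\mathbb E[f_{m,j}(X-z_\pm)]\le\eta(-a_j+N^2h)$, because $f_{m,j}$ is $N$-Lipschitz. All bumps other than the $i$-th vanish at $z$, so $\Phi_m(z)=-\eta\beta(z/h-i)a_i$. Adding the three estimates gives

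$$a_j\le\beta(z/h-i)a_i+\frac1{8N}+4N^{-10}+N^{-18},$$

which implies (8).

In particular, $a_j^+\le a_i^++1/N$. Now (9) follows from $\operatorname{dist}(D,\mathbb R_+u_{m,j})^2=\|D\|_2^2-(a_j^+)^2$ and $|a_i|,|a_j|\le\|D\|_2$. ∎

### 3.3. Properties

**Theorem 1.** *Let $\tau\in(\frac12,1)$ and $0<\varepsilon<\min\{\tau-\frac12,1-\tau\}$, and let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\to0$. The score (5) and its functional $\rho$ have the following properties.*

i) *$S$ is a multiplicative score in $C^1(\mathbb R^2)$, and for all $x,z,z'$,*

$$|\partial_zS(z,x)-\partial_zS(z',x)|\le2|z-z'|+\varepsilon\,\omega(|z-z'|).$$

*In particular, $S$ is of class $C^{1,\omega}$.*

ii) *On $L^2$, the risk measures $\rho^-$ and $\rho^+$ are monotone, and $e_{\tau-\varepsilon}\le\rho^-\le\rho^+\le e_{\tau+\varepsilon}$.*

iii) *If $X,Y\in L^2$ and $z\in\rho[X]\cap\rho[Y]$, then one of the two laws is a mixture of the other and the point mass at $z$.*

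iv) *The mean and $\rho$ determine the law on $L^2$.*

v) *There is a constant $C$ with the following property. Let $X,Y$ take values in $[0,1]$, and let $z\in\rho[X]$, $z'\in\rho[Y]$ and $\delta\in(0,1]$. If $|\mathbb E[X]-\mathbb E[Y]|\le\delta$ and $|z-z'|\le\delta$, then*

$$W_1(X,Y)\le\frac{C}{\log(2+\omega(\delta)/\delta)}.$$

*Proof.* By (6) and (3),

$$|\partial_zs_m(z,x)-\partial_zs_m(z',x)|\le2bN_m^9\min\{|z-z'|,h_m\}\le2bN_m^{-1}\omega(|z-z'|).$$

Summing over $m$ and applying (7) and Proposition 1 proves i) and ii).

For the remaining items we use the following fact. If $D$ and $D'$ are within $r$ of the same ray $\mathbb R_+u$, then, after exchanging them if necessary,

$$\|D'-tD\|_2\le2r\qquad\text{for some }t\in[0,1]. \tag{10}$$

Indeed, if the nearest points on the ray are $au$ and $a'u$ with $a'\le a$, choose $t\in[0,1]$ with $a'=ta$.

iii) Put $D=D_{X-z}$ and $D'=D_{Y-z}$. At stage $m$, apply (9) to both variables with the integer nearest to $z/h_m$. By Lemma 2 ii), $D$ and $D'$ are within $r_m\to0$ of a common ray. Passing to a subsequence in (10), and exchanging $X$ and $Y$ if necessary, we obtain $D'=tD$ for some $t\in[0,1]$. This says that $F_Y=tF_X+(1-t)1_{[z,\infty)}$.

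iv) If the means also agree, then $(1-t)(\mathbb E[X]-z)=0$. Either $t=1$, or $X=z$ almost surely by (2). In both cases $F_X=F_Y$.

v) Since $W_1(X,Y)\le1$, we may assume $\delta\le h_1/2$. Let $m$ be the largest index with $\delta\le h_m/2$. Put $D=D_{X-z}$ and $D'=D_{Y-z'}$. Both are supported in $[-1,1]$ and have $L^2(\mathbb R)$-norm at most one.

The integer nearest to $(z+z')/(2h_m)$ is admissible in Lemma 3 for both $z$ and $z'$. By (9) and Lemma 2 iii), $D$ and $D'$ are within $r:=7\cdot2^{-m}$ of a common ray. By symmetry we may assume (10), and then $\|D'-tD\|_1\le3r$. From (1) and (2),

$$\gamma(1-t)\|D\|_1\le(1-t)\Big|\int D\Big|\le\Big|\int D-\int D'\Big|+3r\le2\delta+3r.$$

Consequently,

$$W_1(X,Y)\le\delta+\|D-D'\|_1\le\delta+3r+(2\delta+3r)/\gamma\le C2^{-m}.$$

As $\delta>h_{m+1}/2$, we have $\bar K(\delta)\le2\bar K(h_{m+1})=2N_m^{20}$. Moreover $K(\delta)\le\max\{\bar K(\delta),\omega(1)\bar K(\delta)^2\}$. Hence $\log(2+K(\delta))\le C2^m$, and v) follows. ∎

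The set $\rho[X]$ cannot always be a singleton. Otherwise $\rho$ would be continuous on the laws with four given atoms, and the pair $(\mathbb E,\rho)$ would embed a three-dimensional simplex in the plane.

## 4. Lower bounds

### 4.1. Scores that cannot determine the law

The next result shows that the smoothness in Theorem 1 cannot be improved. Uniqueness of minimisers is not assumed.

**Theorem 2.** *Let $S_1,\dots,S_k$ be multiplicative scores, each of which satisfies at least one of the following conditions.*

a) *For some $C$, the function $z\mapsto S(z,x)+Cz^2$ is convex on $[0,1]$ for all $x\in[0,1]$.*

b) *$S(z+c,x+c)=S(z,x)$ for all $z,x,c$.*

c) *For some $a\in\mathbb R$, $S(\lambda z,\lambda x)=\lambda^aS(z,x)$ for all $z,x$ and all $\lambda>0$.*

*Then, for every $d\ge1$, there is a convex set of laws on $[0,1]$ with smooth densities, of dimension at least $d$, on which all of $\rho_1,\dots,\rho_k$ are single-valued and constant.*

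*Proof.* Let $n=k+d+1$. Choose smooth probability densities $\pi_1,\dots,\pi_n$ with disjoint supports, the first in $[\frac14,\frac13]$ and the others in $[\frac12,\frac34]$. Define $\Psi_j(z)\in\mathbb R^n$ by

$$\Psi_{j,i}(z):=\int S_j(z,x)\pi_i(x)\,dx .$$

In case b) this equals $\int S_j(0,y)\pi_i(y+z)\,dy$. In case c) it equals $z^{a+1}\int S_j(1,y)\pi_i(zy)\,dy$. Both expressions are smooth for $z>0$. Thus, in all cases, there is $C_1$ such that every $\Psi_{j,i}(z)+C_1z^2$ is continuous and convex on $J:=[\frac15,\frac45]$. The mixture with weights $p$ has expected score $p\cdot\Psi_j(z)$, and its minimisers lie in $[\frac14,\frac34]$.

We first find weights at which every expected score grows quadratically away from its minimiser. The use of (A) for this purpose is standard in optimisation; compare Bolte et al. (2011). The functions

$$G_j(p):=\min_{z\in J}p\cdot\Psi_j(z),\qquad p\in\mathbb R^n,$$

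are concave, Lipschitz and positively homogeneous. For $p$ near the second unit vector, none of these minima is attained in $[\frac15,\frac25]$. By (A) and homogeneity, we can choose such a $p$, with positive entries summing to one, at which every $G_j$ has a second-order expansion.

Let $z_j$ attain $G_j(p)$. Then $\nabla G_j(p)=\Psi_j(z_j)$. The expansion and the Lipschitz property give $C_2>0$ such that

$$(p+q)\cdot\Psi_j(z)\ge G_j(p+q)\ge(p+q)\cdot\Psi_j(z_j)-C_2|q|^2\qquad(z\in J,\ q\in\mathbb R^n).$$

Taking $q=-(\Psi_j(z)-\Psi_j(z_j))/(2C_2)$ yields

$$p\cdot(\Psi_j(z)-\Psi_j(z_j))\ge|\Psi_j(z)-\Psi_j(z_j)|^2/(4C_2).$$

By Lemma 1, $\Psi_{j,1}$ increases on $[\frac25,\frac45]$ at a rate bounded away from zero. On $[\frac15,\frac25]$, the left side of the last inequality is continuous and positive. Hence, for some $c>0$,

$$p\cdot(\Psi_j(z)-\Psi_j(z_j))\ge c(z-z_j)^2\qquad(z\in J). \tag{11}$$

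The functions $\Psi_{j,i}(z)+C_1(z-z_j)^2$ are convex, and their $p$-weighted sum is minimal at the interior point $z_j$. They therefore have subgradients $v_{j,i}$ at $z_j$ with $p\cdot v_j=0$. Let $\mathcal Q$ be the set of probability vectors $q$ with $q\cdot v_j=0$ for all $j$. It contains the positive vector $p$, so its dimension is at least $n-1-k=d$. For $q\in\mathcal Q$,

$$q\cdot(\Psi_j(z)-\Psi_j(z_j))\ge-C_1(z-z_j)^2\qquad(z\in J).$$

Choose $t\in(0,1)$ with $(1-t)c>tC_1$. By (11), every mixture with weights in $(1-t)p+t\mathcal Q$ has $\rho_j=\{z_j\}$ for all $j$. ∎

Each of the five sufficient conditions in Theorem 1 of Ince et al. (2025) implies a), b) or c). No finite family obtained from those conditions can therefore determine the law. It cannot even determine a distortion risk measure $\int_0^1g(1-F_X(x))\,dx$ with strictly concave $g$, since such a functional is not constant on any non-trivial segment of laws.

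**Corollary 1 (Smoothness threshold).** *Let $\omega$ be a modulus. Some finite family of multiplicative scores of class $C^{1,\omega}$ determines the law of $[0,1]$-valued random variables if and only if $\omega(t)/t\to\infty$ as $t\to0$. In that case, the smallest such family has two members.*

*Proof.* If $K$ is bounded, every score of class $C^{1,\omega}$ satisfies a), and Theorem 2 applies. Otherwise Theorem 1 provides a pair. One functional never suffices, because $z\in\rho[X]$ is also the minimiser for the constant $z$. ∎

### 4.2. Optimal stability

We next show that the rate in Theorem 1 v) cannot be improved. We need the degree-one case of the Remez-type inequality of Brudnyi and Ganzburg (1973), and include its proof. For sets, $|\cdot|$ denotes volume.

**Lemma 4.** *Let $B\subset\mathbb R^n$ be bounded and convex, $\xi_0\in B$, $g$ affine and $w>0$. Then*

$$|B\cap\{|g|\le w\}|\le\frac{2nw}{w+|g(\xi_0)|}\,|B|.$$

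*Proof.* We may assume $a:=|g(\xi_0)|>w$. On a ray from $\xi_0$, the points of $B\cap\{|g|\le w\}$, if there are any, form an interval. Its endpoints are at distances $r_1\le r_2$ with $r_1/r_2\ge(a-w)/(a+w)$. In polar coordinates, this interval carries at most a fraction $1-(r_1/r_2)^n\le2nw/(a+w)$ of the ray's contribution to $|B|$. ∎

**Theorem 3.** *Let $\omega$ be a modulus and let $S_1,\dots,S_k$ be multiplicative scores of class $C^{1,\omega}$. There is $c>0$ such that, for every $\delta\in(0,\frac12]$, some $[0,1]$-valued $X,Y$ satisfy*

$$\max_j|\rho_j^-[X]-\rho_j^-[Y]|\le\delta\qquad\text{and}\qquad W_1(X,Y)\ge c/\log\Lambda,$$

*where*

i) *$\Lambda=2+K(\delta)\log(1/\delta)$ in general;*

ii) *$\Lambda=2+K(\delta)$ if $S_2,\dots,S_k$ are convex in $z$.*

*Proof.* Constants may depend on the scores, $k$ and $\omega$, but not on $\delta$ or on the integer $n\ge4k$ chosen at the end.

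*Step 1: a cube of laws.* For $\xi\in Q:=[0,1]^n$, let $X_\xi$ take values in $\{0,\frac1n,\dots,1\}$, with distribution function $(i-1+\xi_i)/n$ on $[\frac{i-1}n,\frac in)$. Then

$$W_1(X_\xi,X_{\xi'})=n^{-2}\sum_i|\xi_i-\xi_i'|. \tag{12}$$

Put $y_l:=\min\{l\delta,1\}$ and define

$$g_{j,l}(\xi):=\mathbb E[\partial_zS_j(y_l,X_\xi)],\qquad \Gamma_{j,l}:=\{\xi\in Q:\ y_{l-1}<\rho_j^-[X_\xi]\le y_l\}.$$

The functions $g_{j,l}$ are affine. For each $j$, the cells $\Gamma_{j,l}$ with $0\le l\le\lceil1/\delta\rceil$ partition $Q$, and there are at most $2/\delta$ of them. They are measurable because $\xi\mapsto\rho_j^-[X_\xi]$ is lower semicontinuous. The first-order condition gives

$$|g_{j,l}|\le w:=C\omega(\delta)\qquad\text{on }\Gamma_{j,l}. \tag{13}$$

Adding $t$ to every coordinate of $\xi$ moves mass $t/n$ from $1$ to $0$. The coefficients of $g_{j,l}$ therefore sum to $(\partial_zS_j(y_l,0)-\partial_zS_j(y_l,1))/n$. Lemma 1 with $z_0=\frac12$ shows that, for $y_l\in[0,1]$, this is at least $\kappa/n$ for a constant $\kappa>0$. So some coefficient is at least $\kappa/n^2$. It follows that $g_{j,l}(\xi)$ has a density bounded by $2n^2/\kappa$ when $\xi$ is uniform on $Q$ or on $Q':=[\frac14,\frac34]^n$.

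*Step 2: a cell of large relative volume.* We construct sets $A_0\supset\dots\supset A_k$ of positive volume in $Q'$, and convex sets $B_j\supset A_j$, with $B_0=Q$. For $j\ge1$, the set $A_j$ will lie in a single cell of $\rho_j$, and

$$|A_0|\ge2^{-n-1},\qquad \frac{|A_j|}{|B_j|}\ge\frac1{Cn^3\Lambda}\,\frac{|A_{j-1}|}{|B_{j-1}|}. \tag{14}$$

At step $j$ it suffices to find convex sets $B^l$ with $B_{j-1}\cap\Gamma_{j,l}\subset B^l\subset B_{j-1}$ and

$$\sum_l|B^l|\le Cn^3\Lambda\,|B_{j-1}|. \tag{15}$$

The sets $A_{j-1}\cap\Gamma_{j,l}$ partition $A_{j-1}$. Hence (14) holds with $A_j=A_{j-1}\cap\Gamma_{j,l}$ and $B_j=B^l$ for some $l$.

In case i), put

$$M(\xi):=\sum_{j,l}\frac{w}{w+|g_{j,l}(\xi)|}.$$

By the density bound, the average of each term over $Q'$ is at most $w+(4n^2/\kappa)\,w\log(1+1/w)$. Since $\omega(\delta)\ge\omega(1)\delta$, the average of $M$ is at most $Cn^2\Lambda$. Let $A_0$ be the part of $Q'$ on which $M$ is at most twice its average. At step $j$, take $B^l=B_{j-1}\cap\{|g_{j,l}|\le w\}$, as (13) allows. Lemma 4, applied for all $l$ with one point $\xi_0\in A_{j-1}$, gives $\sum_l|B^l|\le2nM(\xi_0)|B_{j-1}|$. This proves (15).

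In case ii), take $A_0=Q'$. For $j=1$, use $B^l=Q\cap\{|g_{1,l}|\le w\}$. The density bound gives $\sum_l|B^l|\le Cn^2K(\delta)$. For $j\ge2$, convexity of the score gives $\Gamma_{j,l}=Q\cap\{g_{j,l-1}<0\le g_{j,l}\}$. The sets $B^l=B_{j-1}\cap\Gamma_{j,l}$ are then convex and partition $B_{j-1}$, so (15) holds again.

In both cases, $B_k$ is cut out of $Q$ by conditions on at most $2k$ affine functions. Let $V$ be the common kernel of their linear parts. Its dimension $d$ satisfies $d\ge n-2k\ge n/2$.

*Step 3: translating the cell.* The space $V$ is the graph, over $d$ of the coordinates, of a linear map with entries in $[-1,1]$. To see this, choose a $d\times d$ minor of largest absolute value in a basis matrix of $V$ and apply Cramer's rule.

Let $r=n/3000$. An $\ell_1$-ball of radius $r$ in $\mathbb R^d$ has volume $(2r)^d/d!\le(4e/3000)^d$. A maximal $r$-separated subset of $[0,\frac14]^d$ therefore has at least $64^d\ge8^n$ points. Lift these points to $V$. Each remaining coordinate lies in $[-\frac n4,\frac n4]$, so at least $8^n(2n)^{-2k}$ of the lifts lie in one cube of side $\frac14$. Subtracting one of them, we obtain that many $r$-separated vectors $\zeta\in V\cap[-\frac14,\frac14]^n$.

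All translates $A_k+\zeta$ lie in $B_k$. By (14), their volumes sum to at least

$$\tfrac12\,4^n\,(2n)^{-2k}\,(Cn^3\Lambda)^{-k}\,|B_k|.$$

This exceeds $|B_k|$ if $n=\lceil C'\log\Lambda\rceil$ with $C'$ large enough. Two translates then intersect, so $A_k$ contains points $\xi,\xi'$ at $\ell_1$-distance at least $r$. They lie in the same cell of every $\rho_j$, and (12) gives $W_1(X_\xi,X_{\xi'})\ge1/(3000n)$. ∎

Taking $k=2$ and the squared error for $S_2$, item ii) matches Theorem 1 v) for every modulus with $K(t)\to\infty$. If $K(\delta)\ge\log^a(1/\delta)$ for some $a>0$ and all small $\delta$, item i) shows that no fixed number of scores of class $C^{1,\omega}$ improves the order.

**Example 1 (Hölder and log-Lipschitz derivatives).** For $\omega(t)=t^a$ with $0<a<1$, the best Wasserstein accuracy attainable by a finite family has order $1/\log(1/\delta)$. If $\omega(t)=t\log(1/t)$ near zero, it has order $1/\log\log(1/\delta)$. In both cases, the mean and one monotone risk measure attain this order.

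## 5. Extensions

In this section, $\tau,\varepsilon,\omega,S$ and $\rho$ are as in Theorem 1.

### 5.1. Transformations

Ince et al. (2025, Section 5.1) also consider functionals $\rho[\ell(X)]$, which are elicited by $S(z,\ell(x))$. If $\ell$ may be discontinuous, the mean is no longer needed.

**Proposition 2.** *There is a strictly increasing $\ell:\mathbb R\to\mathbb R$ with $|\ell(x)-x|\le\varepsilon$ such that the single functional $X\mapsto\rho[\ell(X)]$ determines the law on $L^2$.*

*Proof.* Let

$$\mathcal C:=\bigcap_{m\ge1}\bigcup_{i\in\mathbb Z}h_m\,[i+\tfrac14,\,i+\tfrac34].$$

By (3), each interval of stage $m$ contains two disjoint intervals of stage $m+1$. Binary expansions thus give a strictly increasing map from each $[ih_1,(i+1)h_1)$ into $\mathcal C\cap(ih_1,(i+1)h_1)$. Together these maps define $\ell$, and $|\ell(x)-x|\le h_1\le\varepsilon$.

Suppose $Z\in L^2$ and $z\in\mathcal C\cap\rho[Z]$. All bumps vanish at $z$, so (8) gives $\langle D_{Z-z},u_{m,j}\rangle\le1/N_m$ for all $m,j$. Hence $\|D_{Z-z}\|_2^2\le d_m(D_{Z-z})^2+N_m^{-2}\to0$, and $Z=z$ almost surely.

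Now let $z\in\rho[\ell(X)]\cap\rho[\ell(Y)]$. If $z\in\mathcal C$, both transformed variables equal $z$. If $z\notin\mathcal C$, neither has an atom at $z$, and their laws agree by Theorem 1 iii). As $\ell$ is strictly increasing, $X$ and $Y$ have the same law. ∎

The proof shows that $\rho^\pm[X]$ avoids $\mathcal C$ for every non-constant $X$. In particular, $\rho^-$ and $\rho^+$ are not translation invariant.

### 5.2. Higher-order elicitability

The additive score $(z_1-x)^2+S(z_2,x)$ has the form used by Ince et al. (2025, Section 5.2). Its expectation is minimised exactly on $\{\mathbb E[X]\}\times\rho[X]$.

**Corollary 2.** *For every law-invariant $R:L^2\to\mathbb R$ there is $g:\mathbb R^2\to\mathbb R$ such that*

$$R[X]=g(\mathbb E[X],z)\qquad\text{for all }X\in L^2\text{ and }z\in\rho[X].$$

*If $R$ is $W_1$-continuous on the $[0,1]$-valued random variables, then the identity holds for these variables with a continuous $g$.*

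*Proof.* The first claim follows from Theorem 1 iv). For the second, the laws on $[0,1]$ form a $W_1$-compact set, on which $R$ is uniformly continuous. By Theorem 1 v), $g$ is uniformly continuous on the pairs these laws attain. It extends continuously to their closure, and then to $\mathbb R^2$ by Tietze's theorem. ∎

**Example 2 (Expected Shortfall and central moments).** The functional $\mathrm{ES}_\alpha[X]=(1-\alpha)^{-1}\int_\alpha^1F_X^{-1}$ is $W_1$-Lipschitz. For losses in $[0,1]$, so is every central moment. On such losses, all of these are continuous functions of the mean and $\rho^-$. This is consistent with the lower bounds of Frongillo and Kash (2021) and Jia (2026), whose assumptions go beyond differentiability of the score.

### 5.3. Typical scores

For bounded losses, the determining property is typical in the sense of Baire category. Let $\mathcal B$ be the $\|\cdot\|_*$-closure of the smooth functions $s$ with $\|s\|_*<\infty$ and bounded $\partial_z^2s$. This is a Banach space.

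**Proposition 3.** *For all $s$ in a dense $G_\delta$ subset of $\{s\in\mathcal B:\|s\|_*<\varepsilon/5\}$, the mean and the functional of $S_\tau+s$ determine the law on $L^\infty$.*

*Proof.* Let $\mathcal E_n$ consist of those $s$ in the ball for which two laws on $[-n,n]$, at Wasserstein distance at least $1/n$, have the same mean and a common minimiser. This set is relatively closed. Indeed, along a convergent sequence of such $s$, the laws and the minimisers have convergent subsequences, and the scores converge uniformly. The set in the statement is the complement of $\bigcup_n\mathcal E_n$, and hence is a $G_\delta$.

For density, let $s_0$ be a smooth element of the ball with bounded $\partial_z^2s_0$. The functions $s_0+\sum_{m\ge m_0}s_m$ converge to $s_0$ in $\mathcal B$ as $m_0\to\infty$, so Proposition 1 applies to them for large $m_0$. By (7), the proof of Lemma 3 remains valid whenever $m\ge m_0$ and $\sup|\partial_z^2s_0|\le N_m^5/2$. The proofs of Theorem 1 iii) and iv) use only (2) and Lemma 3 for large $m$, so they apply unchanged. ∎

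## 6. Conclusion

For multiplicative scores of class $C^{1,\omega}$, Lipschitz continuity of the derivative is the exact threshold for determining the law. With Lipschitz derivatives, no finite family does so. With any weaker concave modulus, the mean and one monotone risk measure suffice, and for losses in $[0,1]$ we have found the optimal order of stability of such a pair.

One gap remains. When several scores are non-convex and $\omega(\delta)/\delta$ is not bounded below by a positive power of $\log(1/\delta)$, the bounds in Theorems 1 v) and 3 i) need not match. We do not know whether the factor $\log(1/\delta)$ in Theorem 3 i) can be removed.
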